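# Resetting Keys at Any Time Scale: Tight Regret Bounds for the Timing of Security Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender facing a stealthy attacker must decide how often to renew its keys without knowing how long an attack takes. Zheng, Shroff, and Mohapatra (2017) formulated this task as a time associative bandit with side observations. Their regret bound grows linearly with the number of defense periods and quadratically with the ratio of the longest period to the shortest. For an interval of periods, they obtain $O(T^{2/3})$ regret under a Lipschitz assumption. We give a policy whose logarithmic regret bound depends on neither the number of periods nor their ratio. On any compact set of periods, its regret is $O(\sqrt T)$ with an absolute constant and no smoothness assumption. If the relative loss grows with exponent $\beta$ around the best period, the regret falls to $O(T^{(\beta-1)/(2\beta-1)})$ for $\beta>1$ and to $O(\log^2T)$ for $\beta=1$, without knowledge of $\beta$. Lower bounds match each of these rates.

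## Introduction

Keys, passwords and virtual machines are renewed regularly because they may have been compromised without anyone noticing. Frequent renewal is expensive, while rare renewal leaves an intruder in control for a long time. The right schedule depends on how quickly attacks succeed. The defender can learn this only from its own updates, and an early update hides how long the interrupted attack would have taken.

Zheng, Shroff, and Mohapatra (2017), henceforth ZSM, studied this problem in a variant of the FlipIt game. For $K$ periods in $[x_{\min},x_{\max}]$ with relative losses $\Delta_i$, their main theorem bounds the regret over $T$ rounds by

$$\frac{48\gamma\log\big(T(K+1)\Delta_{\max}^2/4\big)}{\Delta_{\min}}+\sum_{i:\Delta_i>0}\Big(\Delta_i+\frac{48}{\Delta_i}\Big),\qquad \gamma=\Big(1+\frac{x_{\max}}{x_{\min}}\Big)^2. \tag{1}$$

Both terms penalize a defender that has many options. Allowing periods from one hour to one month makes $\gamma$ larger than $5\times10^5$. A fine grid of periods makes the sum large, which leads to their $T^{2/3}$ rate on an interval.

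In this work, we show that both penalties can be avoided in the same model. Our contributions are the following, with $C$ denoting an absolute constant.

- For any finite set of periods, we improve (1) to
$$C\min\Big\{\sqrt T,\ \frac{\log(e+T\Delta_+^2)}{\Delta_+}+\frac1{\Delta_{\min}}\Big\},$$
where $\Delta_+\ge\Delta_{\min}$ is the smallest positive relative loss among periods *longer* than the optimal one (Theorem 1).
- For continuous periods, we improve $O(T^{2/3})$ to $C\sqrt T$ and drop the Lipschitz assumption. The same policy adapts to the shape of the loss. Its regret is $O(T^{1/3})$ at a quadratic minimum and $O(\log^2T)$ at a sharp one (Theorem 2).
- We prove matching worst-case lower bounds. We also show that a policy that never lengthens its period, such as that of ZSM, must pay a factor $x_{\max}/x_{\min}$ in the logarithmic term (Theorem 3). Removing $\gamma$ therefore requires a different way of exploring.

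As in ZSM, the horizon is known and is counted in rounds. We have not optimized the absolute constants, so (1) may be numerically smaller when $K$ and $\gamma$ are small.

## Related Work

FlipIt is due to van Dijk et al. (2013), and time associative bandits to György et al. (2007). Several papers since ZSM optimize a rate from censored observations in related models. Cayci, Eryilmaz, and Srikant (2020) learn restart times under a time budget $\tau$. They obtain logarithmic regret with an additive term linear in the number of restart times, and $O(\sqrt{\tau\log\tau})$ regret on a continuum. Sharoff, Mehta, and Ganti (2020) give logarithmic bounds when a task may be abandoned. For block replacement, Ganesaraman and Kulkarni (2026) obtain $O((K-k^*)\log T)$ regret and play intervals shorter than the optimum $k^*$ only $O(1)$ times.

When all arms have the same duration, our feedback is that of the one-sided bandit of Zhao and Chen (2019). They prove $O(\sqrt{T\log(TK)})$ regret, and a logarithmic bound that involves only arms on one side of the optimum. They also prove an $\Omega(\sqrt{T\log K})$ lower bound, which we escape because the loss in ZSM's model is monotone in the period.

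We borrow several ideas. Confidence levels that depend on $T/n$ come from Audibert and Bubeck (2009) and Auer and Ortner (2010). Cesa-Bianchi, Gentile, and Mansour (2015) combine one-sided elimination with uniform estimates of a distribution function. Achddou, Cappé, and Garivier (2021) use local concentration to obtain $O(T^{1/3+\epsilon})$ regret in first-price bidding. Our exponents correspond to the margin rates of Tsybakov (2004). The main new ingredient is a sweep from long periods to short ones, combined with a local test that loses no logarithmic factor.

## Model

We use the model of ZSM. Let $X\subset(0,\infty)$ be a compact set of defense periods, with smallest element $x_{\min}$ and largest element $x_{\max}$. In round $t$, the defender picks $x_t\in X$. The attack times $a_t\ge0$ are i.i.d. from an unknown distribution. The loss in a round is

$$l(x,a)=g(x,a)+c_d,\qquad g(x,a)=f[(x-a)^+].$$

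The update cost $c_d\ge0$ and the nondecreasing function $f$ are known, with $0\le f\le1$ and $f(0)=0$. The *binary loss* is the case $f(u)=\mathbb I(u>0)$.

Let $l(x)$ and $g(x)$ denote the means over $a$. Put $\lambda(x)=l(x)/x$ and $\lambda^*=\inf_X\lambda$. The relative loss, or *gap*, and the regret are

$$\Delta(x)=l(x)-\lambda^*x,\qquad \overline R_T=\mathbb E\sum_{t=1}^T\Delta(x_t).$$

**Side observations:** The defender sees $a_t$ if $a_t<x_t$, and otherwise learns only that $a_t\ge x_t$. In either case it can compute $l(x,a_t)$ for all $x\le x_t$.

**Dominated periods:** If $x<c_dx_{\max}/(1+c_d)$, then $\lambda(x)>(1+c_d)/x_{\max}\ge\lambda(x_{\max})$. We delete such periods at the outset. Since $\lambda^*\ge c_d/x_{\max}$, the remaining periods satisfy $\Delta(x)\le 1+c_d-c_d^2/(1+c_d)\le2$. We measure their distance by

$$d(x,y)=(1+c_d)\frac{|x-y|}{\max(x,y)}=(1+c_d)\big(1-e^{-|\log x-\log y|}\big). \tag{2}$$

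This is a metric, and $d\le1$ after the deletion.

## Optimal Timing Algorithms

We treat finite sets first and then reduce the general case to them. The value of $C$ may change from line to line.

### Discrete Defense Periods

Let $X$ be finite and let $x^*$ be the shortest optimal period. Let $\Delta_{\min}$ be the smallest positive gap, and $\Delta_+$ the smallest positive gap among periods $x>x^*$. If either does not exist, the terms containing it are omitted.

The policy runs in stages. Within a stage, $S_k(x)$ is the sum of $l(x,a_t)$ over the first $k$ rounds of that stage.

---

**Algorithm 1: Elimination with downward sweeps**

**Input:** a finite set $X$ and the horizon $T$. Stop once $T$ rounds have been played.

**Initialization:** $X_0=X$.

**For** $m=0,1,2,\dots$, set $n=n_m=2^m$, $L=L_m=\log(eT/n)$, $b=b_m=\max X_m$ and $A=X_m$, and do the following.

**Arm selection.** For blocks $j=0,1,\dots$, while $A\neq\emptyset$:

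1. Play $x_{m,j}=\max A$ until the stage has lasted $k_j=2^jn$ rounds.
2. Give each $x\in A$ with $x\ge2^{-j-1}b$ the *score* $S_{k_j}(x)/(k_jx)$, and remove it from $A$. Let $\mu$ be the lowest score so far in this stage, and let $z$ be a period with that score.
3. Remove from $A$ every $x$ with $S_{k_j}(x)>\mu k_jx+\sqrt n$.

**Arm elimination.** Put $\hat d(y)=d(z,y)$ if $z\ge b/2$, and $\hat d(y)=1$ otherwise. Let $b_{m+1}$ be the longest $y\in X_m$ that equals $z$ or satisfies

$$S_n(y)-\mu ny\le256\Big(\sqrt{n\hat d(y)L}+L\Big). \tag{3}$$

Set $X_{m+1}=X\cap(0,b_{m+1}]$.

---

The set $A$ only shrinks within a stage, so side observations supply every sum that the algorithm uses.

Comparing a short period $x$ with $b$ multiplies the estimation error of $l(x)$ by $b/x$, which is the source of $\gamma$ in (1). The sweep corrects this by observing each scored period for about the same amount of *time*, between $nb/2$ and $nb$. Step 3 keeps these extra rounds cheap. It needs little confidence, because a period removed there can return in the next stage. Only (3) removes periods permanently.

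The analysis rests on three lemmas. The first is a standard type of maximal inequality, which we prove in order to fix its constants.

**Lemma 1.** *Let $h_1,\dots,h_k$ be i.i.d. random functions from a finite set of reals to $[0,1]$, all nondecreasing or all nonincreasing. Let $h$ be their mean and $H=\sum_i(h_i-h)$.*

*(a) If $h\le v$ and $t>0$, then $\mathbb P(\max|H|>\sqrt{12kvt}+2t)\le4e^{-t}$.*

*(b) If $0<\epsilon\le1$ and $s>0$, then $\mathbb P(\exists x:|H(x)|>\epsilon kh(x)+s)\le5e^{-\epsilon s/14}$.*

*Proof.* Take independent uniform variables $\omega_i\in[0,1]$ and random signs $\sigma_i$, and let $\chi_i(x)=\mathbb I(\omega_i<h_i(x))$. Jensen's inequality and symmetrization give

$$\mathbb Ee^{\nu\max|H|}\le\mathbb Ee^{2\nu\max_x|\sum_i\sigma_i\chi_i(x)|}.$$

The sets $\{i:\chi_i(x)=1\}$ are nested. Given the $\chi_i$, the sums on the right are therefore partial sums of one simple random walk. Its length $J$ is binomial with mean at most $kv$. By Lévy's maximal inequality, for $0<\nu\le1$ the right side is at most

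$$4\,\mathbb E\cosh(2\nu)^J\le4e^{kv(\cosh2\nu-1)}\le4e^{3kv\nu^2}.$$

Markov's inequality with $\nu=s/(6kv+s)$ gives $\mathbb P(\max|H|>s)\le4e^{-s^2/(12kv+2s)}$, which implies (a).

For (b), apply this tail bound at level $is$ to the points with $(i-1)s\le\epsilon kh(x)<is$, for $i=1,2,\dots$. With $q=e^{-\epsilon s/14}$, the total probability is at most $\min\{1,4\sum_{i\ge1}q^i\}\le5q$. ∎

We measure each stage against the best period that it still contains. Let $\lambda_m=\min_{X_m}\lambda$, let $x_m^*$ be the shortest minimizer, and put $\Delta_m(x)=l(x)-\lambda_mx$. For $x\in X_m$ we have $0\le\Delta_m(x)\le2$. Since $c_d\le\lambda_mb\le1+c_d$, we also have

$$g(x)\le x/b+\Delta_m(x), \tag{4}$$

$$g(x)-g(x_m^*)=\Delta_m(x)+\lambda_m(x-x_m^*),\qquad \lambda_m|x-x_m^*|\le d(x,x_m^*). \tag{5}$$

The cost per round of a wrong elimination is measured by $I_m=b_{m+1}(\lambda_{m+1}-\lambda_m)\ge0$. We set $I_m=0$ if stage $m+1$ never begins. As $b_m$ is nonincreasing,

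$$\Delta(x)\le\Delta_m(x)+\sum_{i<m}I_i\qquad(x\in X_m). \tag{6}$$

Block $j$ of stage $m$ can begin only if $n_m\le T$ and $j<2L_m$. All sums over blocks are restricted to this range. The last such $m$ has $L_m\le2$, and $L_{m-i}\le(1+i)L_m$. We will use the elementary bounds

$$\sum_{m\le m'}n_m^pL_m^q\le C_{p,q}\,n_{m'}^pL_{m'}^q,\qquad \sum_{i\ge0}e^{-2^iy}\le Cy^{-1/4}e^{-y/2}\qquad(p,q,y>0). \tag{7}$$

Give each stage its own infinite i.i.d. sequence of attack times, so that $\tilde S_k(x)=S_k(x)-kl(x)$ is defined for all $k$ and $x$. Call a variable $W\ge0$ *light* if $\mathbb P(W>u)\le Ce^{-u/C}$ for all $u$. By the triangle inequality for the subexponential norm, a weighted sum of light variables with bounded total weight is light.

**Lemma 2.** *There are light variables $W_{m,j}$ such that every block that begins satisfies*

$$\Delta_m(x_{m,j})\le\frac{W_{m,j}+C\sqrt{L_m}\,\mathbb I(x_{m,j}>x_m^*)}{2^j\sqrt{n_m}}.$$

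*Proof.* Condition on the history before stage $m$, and define

$$Y_j=\max_{x\in X_m,\ x\le2^{-j}b}\big(|\tilde S_{k_j}(x)|-k_j\Delta_m(x)/2\big)^+,$$

with an empty maximum equal to zero. By (4), $k_jg(x)\le n+k_j\Delta_m(x)$ on this range. Lemma 1(b) with $\epsilon=\min\{1/2,\sqrt{14t/n}\}$ and $s=14t/\epsilon$ gives

$$\mathbb P(Y_j>8\sqrt{nt}+28t)\le5e^{-t}. \tag{8}$$

Thus $Y_j/\sqrt n$ is light, uniformly in $j$. For $x\in X_m$ with $x\le 2^{-j}b$, the definition of $Y_j$ gives

$$k_j\Delta_m(x)/2\le Y_j+S_{k_j}(x)-\lambda_mk_jx. \tag{9}$$

*The lowest score.* For $0<\nu\le1$, (4) gives

$$\mathbb Ee^{\nu(g(x_m^*,a)-g(x_m^*))}\le e^{(e^\nu-1-\nu)g(x_m^*)}\le e^{\nu^2x_m^*/b}.$$

Hence $\exp(\nu\tilde S_k(x_m^*)-\nu^2kx_m^*/b)$ is a supermartingale. By Ville's inequality,

$$\xi=\sup_{k\ge1}\frac{b\,(\tilde S_k(x_m^*)-\sqrt n)}{kx_m^*}\quad\text{satisfies}\quad\mathbb P(\xi>\nu)\le e^{-\nu\sqrt n}.$$

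So $V=2+\sqrt n\min(1,\xi^+)$ is light. We claim that, once $x_m^*$ has left $A$,

$$b(\mu-\lambda_m)\le V/\sqrt n. \tag{10}$$

If $x_m^*$ left in step 2, then $k_jx_m^*\ge nb/2$, so the left side is at most $\xi+2/\sqrt n$. If it left in step 3, the left side is at most $\xi$. The left side is also at most $1$, because $b$ is scored in block 0 and so $\mu b\le1+c_d$. This proves (10).

*Block 0.* The assertion is trivial for stage 0. We prove it for stage $m+1$, where (10) holds for the final value of $\mu$ in stage $m$. If $b_{m+1}$ satisfies (3), use (9) with $j=0$. Otherwise $b_{m+1}=z$, and we use (9) for the block that scored $z$, where $k_jz\le nb$. In both cases,

$$n\Delta_m(b_{m+1})/2\le\sum_j2^{-j}Y_j+V\sqrt n+256(\sqrt{nL}+L).$$

If $L\le n$, then $L\le\sqrt{nL}$. If $L>n$, then $\Delta_m\le2\sqrt{L/n}$ anyway. The assertion follows from $\Delta_{m+1}\le\Delta_m$ and $L_m\le2L_{m+1}$. The indicator may be inserted because the gap is zero unless $b_{m+1}>x_{m+1}^*$.

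*Blocks $j\ge1$.* The period $x=x_{m,j}$ survived block $j-1$, and $k_{j-1}x\le nb/2$. With $\mu$ taken at the end of that block, (9) gives

$$k_{j-1}\Delta_m(x)/2\le Y_{j-1}+\sqrt n+nb(\mu-\lambda_m)^+/2.$$

If $x<x_m^*$, then $x_m^*$ has left $A$ and (10) applies. If $x=x_m^*$, the gap is zero. If $x>x_m^*$, use

$$nb(\mu-\lambda_m)\le S_n(b)-n\lambda_mb\le\tfrac32n\Delta_m(b)+Y_0$$

and the bound already proved for block 0. ∎

Next we control wrong eliminations. Call $\eta\ge1/n$ a *resolution* for stage $m$ if it is determined before the stage and

$$d(x,y)\le n\eta\,\big(\eta+\Delta_m(x)+\Delta_m(y)\big)\qquad(x,y\in X_m). \tag{11}$$

Since $d\le1$, the value $n^{-1/2}$ is always a resolution. Smaller values will give the faster rates of Theorem 2.

**Lemma 3.** *Let $\eta$ be a resolution and $u>0$. Conditionally on the history before stage $m$, both*

$$\mathbb P(I_m\ge u\eta,\ z\ge b/2)\quad\text{and}\quad\mathbb P(I_m\ge u/\sqrt n)$$

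*are at most $C(n/T)^2u^{-1/2}e^{-u/C}$.*

*Proof.* If $I_m>0$, then $z\le b_{m+1}<x_m^*$. Hence $x_m^*$ violates (3), and $I_m\le x_m^*(\lambda(z)-\lambda_m)$.

*Case $z\ge b/2$.* Define

$$\begin{aligned}Z(x)&=S_n(x)-\frac{x}{x_m^*}S_n(x_m^*)-n\Delta_m(x)\\&=\big[\tilde S_n(x)-\tilde S_n(x_m^*)\big]+\Big(1-\frac x{x_m^*}\Big)\tilde S_n(x_m^*).\end{aligned} \tag{12}$$

Here $\mu=S_n(z)/(nz)$, and $I_m\ge u\eta$ implies $\Delta_m(z)\ge u\eta/2$. Multiplying the violated inequality (3) by $z/x_m^*\ge1/2$ gives

$$|Z(z)|>n\Delta_m(z)+128\Big(\sqrt{nd(z,x_m^*)L}+L\Big). \tag{13}$$

For $v\in\{1,\frac12,\frac14,\dots\}$, consider the shell of periods $x<x_m^*$ with $v/2<d(x,x_m^*)\le v$ and $\Delta_m(x)\ge u\eta/2$. If the shell is nonempty, let $\delta$ be the minimum of $\Delta_m$ on it. By (5), $\delta\le v$, and $g(x_m^*)-g(x)\le v$ on the shell.

Apply Lemma 1(a) to $g(x_m^*,a)-g(x,a)$ and to the constant function $vg(x_m^*,a)$, with $t=2L+n\delta^2/(64v)$. With probability at least $1-8e^{-t}$, the whole shell satisfies

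$$|Z(x)|\le2\sqrt{12nvt}+4t\le n\delta+10\sqrt{nvL}+8L,$$

which rules out (13) for $z$ in that shell.

To sum over shells, put $s=v/((u+2)n\eta^2)$. The bound $\delta\ge u\eta/2$ gives $n\delta^2/v\ge u^2/(4(u+2)s)$. From (11) we get

$$v/2\le n\eta(\eta+\delta)\le n\eta\delta(u+2)/u,$$

and so $n\delta^2/v\ge u^2s/(4(u+2))$. Therefore $t\ge2L+y\max(s,1/s)$, where $y=u^2/(256(u+2))$. The values of $s$ form a geometric sequence of ratio 2. By (7), the total probability is at most

$$16e^{-2L}\sum_{i\ge0}e^{-2^iy}\le C(n/T)^2u^{-1/2}e^{-u/C}.$$

This proves the first bound.

*Case $z<b/2$.* Suppose $z$ was scored in block $j$. By (9) and $k_jz\ge nb/2$,

$$nx_m^*(\mu-\lambda_m)\ge nI_m/2-2Y_j.$$

Also $\tilde S_n(x_m^*)\le Y_0$. If $I_m\ge u/\sqrt n$, the violation of (3) therefore forces

$$Y_0+2Y_j>256(\sqrt{nL}+L)+u\sqrt n/2.$$

The right side is at least $3(8\sqrt{nt}+28t)$ for $t=3L+10^{-4}\min(u,u^2)$. By (8) and a union bound over $j<2L$, the probability is at most $CLe^{-t}\le C(n/T)^2e^{-u/C}$. Adding the first case with $\eta=n^{-1/2}$ proves the second bound. ∎

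We can now bound the regret.

**Theorem 1.** *There is an absolute constant $C$ such that, for every finite $X$, every $f$ and $c_d$, every attack time distribution and every $T\ge1$, Algorithm 1 satisfies*

$$\overline R_T\le C\min\Big\{\sqrt T,\ \frac{\log(e+T\Delta_+^2)}{\Delta_+}+\frac1{\Delta_{\min}}\Big\}.$$

*Proof.* Let $R=\sum_t\Delta(x_t)$ and $D=\sum_mI_m$, and write $\|\cdot\|_2$ for the $L^2$ norm. Integrating Lemma 3 gives

$$\|I_m\|_2\le C\sqrt{n_m}/T,\qquad\|D\|_2\le C/\sqrt T. \tag{14}$$

Block $j$ has at most $2^jn_m$ rounds. By (6), Lemma 2 and (7),

$$\|R\|_2\le C\sum_m\sqrt{n_m}\,L_m^{3/2}+T\|D\|_2\le C\sqrt T. \tag{15}$$

This proves the first bound.

For the second, put $u_m=\sqrt{n_m}\,\Delta_{\min}$. When $D=0$, every stage has $\Delta_m=\Delta$ and $x_m^*=x^*$. The gap of a block is then at most twice the larger of the two terms in Lemma 2. A positive gap is at least $\Delta_{\min}$, and at least $\Delta_+$ if the period exceeds $x^*$. Hence, for an absolute constant $C_1\ge1$,

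$$\begin{aligned}\overline R_T\le{}&C_1\sum_{m,j}\sqrt{n_mL_m}\ \mathbb I\Big(2^j\Delta_+\le C_1\sqrt{L_m/n_m}\Big)\\&+2\sum_{m,j}\sqrt{n_m}\ \mathbb E\big[W_{m,j};\,W_{m,j}\ge2^{j-1}u_m\big]+\mathbb E[R;\,D>0].\end{aligned} \tag{16}$$

**First term in (16):** Put $r_m=C_1\sqrt{L_m/n_m}/\Delta_+$, which decreases in $m$. The term vanishes if $r_0<1$. Otherwise, let $m'$ be the last index with $n_{m'}\le T$ and $r_{m'}\ge1$. Stage $m\le m'$ contributes at most $1+\log_2r_m\le3\sqrt{r_m}$ blocks. By (7) and $r_{m'}\ge1$, the term is at most

$$C\Delta_+^{-1/2}\sum_{m\le m'}n_m^{1/4}L_m^{3/4}\le C\Delta_+^{-1/2}n_{m'}^{1/4}L_{m'}^{3/4}\le CL_{m'}/\Delta_+.$$

By maximality of $m'$, either $2n_{m'}>T$ or $2n_{m'}>\Delta_+^{-2}$. In both cases $L_{m'}\le C\log(e+T\Delta_+^2)$.

**Second term in (16):** Since the $W_{m,j}$ are light, (7) bounds this term by

$$\frac C{\Delta_{\min}}\sum_mu_m\sum_je^{-2^ju_m/C}\le\frac C{\Delta_{\min}}\sum_mu_m^{3/4}e^{-u_m/C}\le\frac C{\Delta_{\min}}.$$

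The last step holds because $(u_m)$ is geometric with ratio $\sqrt2$.

**Third term in (16):** At the first $m$ with $I_m>0$, we have $\lambda_m=\lambda^*<\lambda_{m+1}$, so $I_m\ge\Delta(x_{m+1}^*)\ge\Delta_{\min}$. Lemma 3 and $(n_m/T)^2\le n_m/T$ give

$$\mathbb P(D>0)\le\frac C{T\Delta_{\min}^2}\sum_mu_m^{3/2}e^{-u_m/C}\le\frac C{T\Delta_{\min}^2}.$$

By the Cauchy–Schwarz inequality and (15), the term is at most $C/\Delta_{\min}$.

Adding the three estimates completes the proof. ∎

**Remark 1.** If all suboptimal periods have gap $\delta\ge 2/\sqrt T$, then (1) has order $(\gamma\log(TK\delta^2)+K)/\delta$. Theorem 1 gives order $\log(T\delta^2)/\delta$. If $x_{\max}$ is the only optimal period, our bound is $C/\Delta_{\min}$ for every $T$.

**Remark 2.** The proof uses only the side observations and the fact that $g(x,a)\in[0,1]$ is nondecreasing in $x$. The particular form $f[(x-a)^+]$ plays no other role.

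### Continuous Defense Periods

Now let $X$ be any compact set, such as $[x_{\min},x_{\max}]$. Since Theorem 1 does not depend on the number of periods, we can use a grid fine enough to make the rounding error negligible.

---

**Algorithm 2: Downward sweeps with continuous periods**

**Input:** a compact set $X$ and the horizon $T$.

**Initialization:** Put $q=1+1/((1+c_d)T)$. Let $G$ consist of $x_{\max}$ and the smallest point of each nonempty set $X\cap[q^k,q^{k+1})$, $k\in\mathbb Z$.

Run Algorithm 1 on $G$.

---

Monotonicity takes the place of the Lipschitz assumption.

**Lemma 4.** *For every $x\in X$, we have $x(\min_G\lambda-\lambda^*)\le1/T$.*

We say that an instance has *growth $(\alpha,\beta)$*, where $\alpha>0$ and $\beta\ge1$, if some $x^*\in X$ satisfies

$$\Delta(x)\ge\alpha\,d(x,x^*)^\beta\qquad(x\in X). \tag{17}$$

For example, (17) holds with $\beta=2$ if $X$ is an interval and $\lambda$ is twice continuously differentiable, with a unique minimizer at which $\lambda''>0$. Define

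$$\Psi_\beta(T)=\begin{cases}\log^2(eT),&\beta=1,\\ T^{(\beta-1)/(2\beta-1)},&\beta>1.\end{cases}$$

**Theorem 2.** *Algorithm 2 satisfies $\overline R_T\le C\sqrt T$ on every instance, with $C$ absolute. On every instance with growth $(\alpha,\beta)$, it also satisfies $\overline R_T\le C_{\alpha,\beta}\Psi_\beta(T)$, where the constant depends only on $\alpha$ and $\beta$.*

The algorithm uses neither $\alpha$ nor $\beta$. Lemma 4 and Theorem 2 are proved in the Appendix.

## Lower Bounds

The next theorem shows that these rates cannot be improved in general. A policy may be randomized, and may know $T$ and the family of instances.

**Theorem 3.** *Consider the binary loss, and let $0<\delta\le1/16$.*

*(a) Let $X=\{1,2\}$ and $c_d=1/8$. For every policy and every $T$, some instance with $\Delta_{\min}=\delta$ has $\overline R_T\ge\log(1+T\delta^2)/(C\delta)$.*

*(b) Let $X=[1,2]$ and $c_d=1/8$, and let $T$ be sufficiently large. For every policy, some instance with Lipschitz $l$ has $\overline R_T\ge\sqrt T/C$. For every policy and $\beta\ge1$, some instance with Lipschitz $l$ and growth $(2^{-\beta-7},\beta)$ has $\overline R_T\ge\Psi_\beta(T)/C_\beta$.*

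*(c) Let $X=\{1,\rho\}$ with $\rho\ge2$, and $c_d=1/(4\rho)$. Suppose a family of policies indexed by $T$ never lengthens its period and has $O(\sqrt T)$ regret on each instance. Then, on an instance with $\Delta_+=\Delta_{\min}=\delta$, it has $\overline R_T\ge\rho\log T/(C\delta)$ for all large $T$.*

On the instance in (c), Algorithm 1 has regret at most $C\log(eT)/\delta$, whatever the value of $\rho$. Parts (a) and (b) are worst-case statements over the indicated classes. We do not claim the best leading constant on each instance, and a smoother $f$ may allow faster rates. The proof is in the Appendix.

## Appendix

### Proof of Lemma 4

Every $y\in X$ has a grid point $y'\in[y/q,y]$. Since $l$ is nondecreasing, $\lambda(y')\le q\lambda(y)$. Thus $\min_G\lambda\le q\lambda^*$. Finally, $x\lambda^*(q-1)\le(1+c_d)(q-1)=1/T$. ∎

### Proof of Theorem 2

By Lemma 4, the regret relative to $X$ exceeds the regret relative to $G$ by at most 1. Theorem 1 gives the first claim.

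For the second claim, constants may depend on $\alpha$ and $\beta$. Put $D_m=1/T+\sum_{i<m}I_i$, with final value $D_\infty$. By Lemma 4, (6) and (14), we have $\Delta\le\Delta_m+D_m$ on $X_m$, and $\|D_\infty\|_2\le C/\sqrt T$.

Let $Q_m$ be the sum of $\Delta_m(x_t)$ over blocks $j\ge1$ of stage $m$, plus the sum of $\Delta_{m+1}(x_t)$ over block 0 of stage $m+1$. Then

$$\overline R_T\le2+\sum_m\mathbb EQ_m+T\,\mathbb ED_\infty. \tag{18}$$

**A finer resolution.** Put $\Lambda=\max(1,2\alpha^{-1/\beta})$. The triangle inequality and (17) give

$$d(x,y)\le\Lambda\big(\Delta(x)+\Delta(y)\big)^{1/\beta}. \tag{19}$$

Let $\varepsilon_m=n_m^{-\beta/(2\beta-1)}\ge1/n_m$. For $s\ge\varepsilon_m$, we have $s^{1/\beta}\le\varepsilon_m^{1/\beta-1}s=n_m\varepsilon_ms$. Taking $s=\varepsilon_m+2D_m+\Delta_m(x)+\Delta_m(y)$ shows that

$$\eta_m=\Lambda(\varepsilon_m+2D_m)$$

is a resolution for stage $m$.

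**Sweeps are rare.** Let $B_m$ be the event that stage $m$ begins and that either its block 1 begins or $x_m^*<b_m/2$. On $B_m$, one of $x_{m,1}$ and $x_m^*$ is at distance at least $1/2$ from $b_m$. By (19) and Lemma 2,

$$(2\Lambda)^{-\beta}\le\frac{W_{m,0}+W_{m,1}+C\sqrt{L_m}}{\sqrt{n_m}}+2D_\infty.$$

For $n_m\ge C\log(eT)$, lightness and Chebyshev's inequality then give $\mathbb P(B_m)\le Ce^{-\sqrt{n_m}/C}+C/T$. For earlier stages we use $\mathbb P(B_m)\le1$.

Lemma 2 and (14) give $\|Q_m+TI_m\|_2\le C\sqrt{n_m}L_m^{3/2}$. By the Cauchy–Schwarz inequality and (7),

$$\sum_m\mathbb E[Q_m+TI_m;B_m]\le C\sum_m\sqrt{n_m\mathbb P(B_m)}\,L_m^{3/2}\le C\log^2(eT). \tag{20}$$

**Stages without a sweep.** Condition on a history before stage $m$ with $x_m^*\ge b/2$. Write $\eta=\eta_m$ and $\theta=n\eta\ge1$. With $Z$ as in (12), let

$$U=\max_{x\in X_m,\ x\ge b/2}\big(|Z(x)|-n\Delta_m(x)/2\big)^+.$$

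We first show that $\mathbb EU\le C\theta$. By (5) and (11), $|g(x)-g(x_m^*)|\le2\theta(\eta+\Delta_m(x))$. Apply Lemma 1(b) on each side of $x_m^*$ with $\epsilon=1/(8\theta)$. For all $x\in X_m$, this gives

$$|\tilde S_n(x)-\tilde S_n(x_m^*)|\le\frac n4\big(\eta+\Delta_m(x)\big)+U',\qquad\mathbb P(U'>s)\le10e^{-s/(112\theta)}.$$

Since $x\le2x_m^*$, we have $|1-x/x_m^*|\le2d(x,x_m^*)\le2\sqrt{d(x,x_m^*)}$. The second part of (12) is therefore at most

$$\frac{nd(x,x_m^*)}{4\theta}+\frac{4\theta}n\tilde S_n(x_m^*)^2\le\frac n4\big(\eta+\Delta_m(x)\big)+\frac{4\theta}n\tilde S_n(x_m^*)^2$$

in absolute value. As $\mathbb E\tilde S_n(x_m^*)^2\le n/4$, we obtain $\mathbb EU\le C\theta$.

Now suppose that $B_m$ fails and stage $m+1$ begins. Stage $m$ then consisted of block 0 alone, so $z\ge b/2$ and

$$\mu=\frac{S_n(z)}{nz}\le \frac{S_n(x_m^*)}{nx_m^*}.$$

Thus $n\Delta_m(z)+Z(z)\le0$, which gives $n\Delta_m(z)\le2U$. The period $z$ satisfies (3), so $y=b_{m+1}\ge z$ does too. By (11) and the arithmetic–geometric mean inequality,

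$$\begin{aligned}\frac n2\Delta_m(y)-U&\le S_n(y)-\mu ny\le256\big(\sqrt{nd(z,y)L}+L\big)\\&\le\frac n4\big(\eta+\Delta_m(z)+\Delta_m(y)\big)+C\theta L.\end{aligned}$$

Hence $Q_m\le2n\Delta_m(y)\le12U+C\theta L$. If $B_m$ fails and stage $m+1$ does not begin, then $Q_m=I_m=0$. Taking expectations, and integrating the first bound of Lemma 3, we obtain

$$\begin{aligned}\mathbb E[Q_m;B_m^c]&\le Cn_mL_m(\varepsilon_m+\mathbb ED_m),\\ \mathbb E[I_m;B_m^c]&\le C(n_m/T)^2(\varepsilon_m+\mathbb ED_m).\end{aligned} \tag{21}$$

**Summing over stages.** The second line of (21) gives

$$\mathbb ED_{m+1}\le\big(1+C(n_m/T)^2\big)\mathbb ED_m+Cn_m\varepsilon_m/T+\mathbb E[I_m;B_m].$$

The product of the factors $1+C(n_m/T)^2$ is bounded. Together with (20), this yields

$$T\,\mathbb ED_\infty\le C\log^2(eT)+C\sum_mn_m\varepsilon_m.$$

Substitute this, (20) and (21) into (18), and use $\sum_mn_mL_m\le CT$. We get

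$$\overline R_T\le C\log^2(eT)+C\sum_mn_m^{(\beta-1)/(2\beta-1)}L_m.$$

For $\beta>1$, the claim follows from (7). For $\beta=1$, the sum has $O(\log(eT))$ terms, each at most $\log(eT)$. ∎

### Proof of Theorem 3

We use a standard change of measure. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$ (Lattimore and Szepesvári 2020, Theorem 14.2).

Let $F_0,F_1$ be attack time distributions with $\mathrm{KL}(F_0,F_1)\le\kappa$, and let $R_0,R_1$ be the regrets under them. Let $M$ count the rounds with $x_t>s$. Suppose that all periods $x\le s$ have gap at least $\zeta$ under $F_1$. Taking $E=\{M\ge T/2\}$ and using the chain rule for KL gives

$$\frac{\mathbb E_0M}T+\frac{R_1}{T\zeta}\ge\frac14e^{-\kappa N} \tag{22}$$

with $N=T$. We may instead take $N=\mathbb E_0M$ in two situations:

- The distributions agree on $[0,s)$. Rounds with $x_t\le s$ then contribute no divergence.
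- The policy never lengthens its period. Then $E$ is determined by the history stopped just before the first round with $x_t\le s$.

Below, we bound KL by the $\chi^2$ divergence.

**Part (a).** Use atoms at $0$, $1$ and $2$. The mass at 0 is $1/8$. The mass at 1 is $1/4+\delta$ under $F_0$ and $1/4-2\delta$ under $F_1$. Then $\Delta(2)=\delta$ under $F_0$, $\Delta(1)=\delta$ under $F_1$, and we may take $\kappa=C\delta^2$.

Apply (22) with $s=1$ and $N=\mathbb E_0M=R_0/\delta$. For $y=\delta\max(R_0,R_1)$, it gives

$$T\delta^2\le8ye^{Cy}\le e^{(C+8)y}-1,$$

which is the claim.

**Part (b).** For a 4-Lipschitz function $\phi:[-\frac12,\frac12]\to[-1,1]$, define $F_\phi$ by

$$\mathbb P(a<x)=\frac x4-\frac18+\frac{\phi(x-3/2)}{32}\qquad(1\le x\le2),$$

with the mass outside $(1,2)$ placed at 0 and 2. The density on $(1,2)$ lies in $[1/8,3/8]$, and $l(x)=x/4+\phi(x-3/2)/32$ is Lipschitz. If $\phi$ and $\psi$ agree at the endpoints, then

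$$\mathrm{KL}(F_\phi,F_\psi)\le\frac1{128}\int(\phi'-\psi')^2.$$

Note also that $d(x,y)\le\frac98|x-y|$.

*The polynomial rates.* For $0<w\le1/4$, let

$$\phi_\pm(u)=h\Big[\max\Big(1,\frac{|u|}{2w}\Big)^\beta-\Big(1-\frac{|u\mp w|}w\Big)^+\Big].$$

These functions are nonnegative and vanish at $\pm w$. So $\lambda^*=1/4$ and $\Delta(x)=\phi_\pm(x-3/2)/32$. Moreover, $\phi_-\ge h$ for $u\ge0$, and $\phi_+\ge h$ for $u\le0$. Apply (22) to $F_0=F_{\phi_-}$ and $F_1=F_{\phi_+}$, with $s=3/2$, $\zeta=h/32$, $\kappa=h^2/(32w)$ and $N=T$. Since $R_0\ge\zeta\,\mathbb E_0M$,

$$R_0+R_1\ge\frac{Th}{128}\,e^{-Th^2/(32w)}.$$

The choice $w=1/4$, $h=T^{-1/2}$ gives the $\sqrt T$ bound. For $\beta>1$, the choice $w=T^{-1/(2\beta-1)}/4$, $h=(2w)^\beta$ gives $\Psi_\beta(T)/C_\beta$. Both choices make $\phi_\pm$ 4-Lipschitz and bounded by 1.

For the second choice we must check the growth condition. If $|u\mp w|\le w$, then $\phi_\pm(u)=h|u\mp w|/w\ge|u\mp w|^\beta$. Elsewhere, $\phi_\pm(u)=\max(2w,|u|)^\beta\ge(2|u\mp w|/3)^\beta$. Hence (17) holds with $\alpha=2^{-\beta-7}$.

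*The case $\beta=1$.* Let $\phi_0(u)=|u|$, and for $0<w\le1/6$ let

$$\phi_w(u)=|u|-3\,(w-|u-2w|)^+.$$

Checking the linear pieces gives $\phi_w(u)+w\ge|u-2w|/2$. With $x_w=3/2+2w$, it follows that under $F_{\phi_w}$,

$$l(x)-\lambda(x_w)x=\frac1{32}\Big(\phi_w(x-\tfrac32)+w+\frac{w(x-x_w)}{x_w}\Big)\ge\frac{|x-x_w|}{128}.$$

So $x_w$ is optimal, and all these instances, including $w=0$, have growth $(2^{-8},1)$.

The distributions $F_{\phi_0}$ and $F_{\phi_w}$ agree below $s=3/2+w$. Hence (22) applies with $\kappa=w$, $\zeta=w/128$ and $N=\mathbb E_0M_w$, where $M_w$ counts the rounds with $x_t>3/2+w$.

We may assume that the regret is at most $T^{1/4}$ on all these instances, since otherwise the claim holds. For $w\ge T^{-1/4}$, we have $\mathbb E_0M_w\le32R_0/w\le32\sqrt T$, so the left side of (22) is at most $160/\sqrt T$. Therefore $w\,\mathbb E_0M_w\ge\log(\sqrt T/640)$. Integrating over $w$ gives, for large $T$,

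$$R_0\ge\frac1{32}\int_{T^{-1/4}}^{1/6}\mathbb E_0M_w\,dw\ge\frac1{32}\log\frac{\sqrt T}{640}\,\log\frac{T^{1/4}}6\ge\frac{\log^2(eT)}C.$$

**Part (c).** Put masses $p$, $1/2-c_d-p$ and $1/2+c_d$ at $0$, $1$ and $\rho$. Take $p=(1/4-\delta)/\rho$ under $F_0$ and $p=(1/4+\delta)/\rho$ under $F_1$. Then $l(\rho)=1/2$ in both instances. We have $\Delta(\rho)=\delta$ under $F_0$ and $\Delta(1)=\delta/\rho$ under $F_1$, and we may take $\kappa=C\delta^2/\rho$.

Apply (22) with $s=1$ and $N=\mathbb E_0M$. If $\mathbb E_0M\le\log T/(4\kappa)$, the right side is at least $T^{-1/4}/4$, while the left side is $O(T^{-1/2})$. This is impossible for large $T$. Hence $R_0=\delta\,\mathbb E_0M\ge\rho\log T/(C\delta)$. ∎
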